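# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR THE CHEN–QIN TWO-SAMPLE STATISTIC

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of the central limit theorem of Chen and Qin (2010) for their statistic comparing two high-dimensional means. The statistic is treated one pair of observations at a time. Bessel's inequality shows that the term belonging to a pair can be replaced by an independent copy at negligible cost, and the theorem then follows from Lyapunov's theorem for independent summands. The proof uses no martingale, no Gaussian quadratic form and no moment of order above two except that of a single summand. The same argument covers the null hypothesis, all alternatives and unbalanced samples.

*AMS 2020 subject classifications.* Primary 62H15; secondary 60F05.

*Key words and phrases.* Bessel's inequality, characteristic function, high dimension, large $p$ small $n$, $U$-statistic.

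**1. Introduction.** In genomics and many other fields, the number $p$ of variables measured on a subject far exceeds the number of subjects. A basic task for such data is to decide, from two independent samples with means $\mu_1,\mu_2\in R^p$, between

$$H_0:\mu_1=\mu_2\quad\text{and}\quad H_1:\mu_1\ne\mu_2. \tag{1.1}$$

Hotelling's statistic is unavailable because the sample covariance matrix is singular. Bai and Saranadasa (1996) base a test on an estimator of $\|\mu_1-\mu_2\|^2$ instead. Chen and Qin (2010) use a $U$-statistic $T_n$ for this purpose. Their main theorem states that $T_n$ is asymptotically normal, however fast $p$ grows, under a trace condition on the covariance matrices.

There are three main routes to limit theorems of this kind. The first is the martingale central limit theorem. It is applied to degenerate $U$-statistics by Hall (1984) and to high-dimensional means by Bai and Saranadasa (1996), Chen and Qin (2010) and Peng and Schick (2018); see Feng (2026) for a recent account. One has to show that the sum of the conditional variances concentrates and that the increments satisfy a Lindeberg condition. In Chen and Qin (2010) the first step leads to a sum over six indices, whose evaluation is left to a technical report.

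The second route is to apply a theorem of de Jong (1987) on generalized quadratic forms, which requires either convergence of the fourth moment or tail and eigenvalue conditions. Döbler and Peccati (2017) prove the fourth moment criterion by Stein's method. On this route most of the work lies inside the theorem that is quoted.

The third route, and in our view the most direct so far, is to replace the observations by Gaussian vectors. Xu, Zhang and Wu (2014) do so for one sample. Wang and Xu (2022) do so for $T_n$ itself, with arbitrary covariances and unbalanced samples. Huang et al. (2023) and Wang (2026) allow the linear and quadratic parts of related statistics to be of the same order. This method has the merit of also giving nonnormal limits. As a proof of normality it has two stages before the classical central limit theorem can be used. The replacement stage needs moments of order above two for the sum of all terms containing a given observation, in a sample that is partly Gaussian. The result is still a sum of dependent terms, so a second stage must diagonalize it and control its spectrum.

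We pass from $T_n$ to a sum of independent variables in one stage, by working with pairs of observations instead of single observations. Once the term belonging to a pair has been taken out, no remaining term contains both members of the pair. Given the other observations, the complex exponential of what remains therefore factorizes, and Bessel's inequality bounds the contribution of each factor. This is Lemma 2 below. Sums of terms enter only through their variances, which add by orthogonality. The linear part of $T_n$ needs no separate treatment, so the distinction between local and fixed alternatives in the original proof disappears.

Several ingredients are classical. Comparing a characteristic function with the product of those of the summands, one summand at a time, is a standard device for weakly dependent variables; see, for instance, Newman (1980). Deleting all terms that share an index with a given pair is familiar from Barbour and Eagleson (1985). The exponential of the linear part of a $U$-statistic is factorized against one degenerate term in Callaert and Janssen (1978), and conditioning is used to linearize a quadratic statistic in Bentkus and Götze (1999). Our contribution is the estimate in Lemma 2 and the resulting proof, which we have not seen elsewhere.

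Section 2 recalls the statistic, and Section 3 gives the assumptions and the theorems. Section 4 contains the whole proof.

**2. Test statistic.** For $g=1,2$, let $X_{g1},\ldots,X_{gn_g}$ be i.i.d. vectors in $R^p$ with mean $\mu_g$ and covariance $\Sigma_g$, where $n_g\ge2$ and the two samples are independent. Put

$$n=n_1+n_2,\qquad n_0=\min(n_1,n_2),\qquad \delta=\mu_1-\mu_2.$$

The Chen–Qin statistic is

$$T_n=\frac{\sum_{j\ne k}X_{1j}'X_{1k}}{n_1(n_1-1)}+\frac{\sum_{j\ne k}X_{2j}'X_{2k}}{n_2(n_2-1)}-2\,\frac{\sum_{j,k}X_{1j}'X_{2k}}{n_1n_2}. \tag{2.1}$$

It has mean $\|\delta\|^2$. Its variance $\sigma_n^2$, which we take to be positive throughout, is

$$\sigma_n^2=\sum_{g=1}^2\frac{2\operatorname{tr}(\Sigma_g^2)}{n_g(n_g-1)}+\frac{4\operatorname{tr}(\Sigma_1\Sigma_2)}{n_1n_2}+\sum_{g=1}^2\frac{4\,\delta'\Sigma_g\delta}{n_g}. \tag{2.2}$$

Both formulas are derived in Section 4.1. We write $\|\cdot\|$ for the Euclidean norm of a real or complex vector and for the spectral norm of a matrix. A prime denotes transposition without conjugation, and $i$ is the imaginary unit.

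**3. Main results.** We number the assumptions as in Chen and Qin (2010). The data follow the model

$$X_{gj}=\Gamma_gZ_{gj}+\mu_g. \tag{3.1}$$

Here $\Gamma_g$ is a $p\times m$ matrix with $\Gamma_g\Gamma_g'=\Sigma_g$. The vectors $Z_{gj}\in R^m$ are independent, are identically distributed within each sample, and have mean $0$ and covariance $I_m$. The coordinates $z_1,\ldots,z_m$ of each $Z_{gj}$ satisfy $E(z_l^4)=3+\Delta$ for a finite constant $\Delta$, and

$$E(z_{l_1}^{\alpha_1}\cdots z_{l_q}^{\alpha_q})=E(z_{l_1}^{\alpha_1})\cdots E(z_{l_q}^{\alpha_q}) \tag{3.2}$$

whenever $l_1,\ldots,l_q$ are distinct and $\alpha_1+\cdots+\alpha_q\le4$. Chen and Qin require (3.2) up to total degree 8. All quantities other than $\Delta$ may depend on $n$, and limits are taken as $n\to\infty$. The samples are balanced if

$$n_1/n\ \text{ converges to a limit in }(0,1). \tag{3.3}$$

The original theorem assumes one of two conditions on the means, namely

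$$\delta'\Sigma_g\delta=o[n^{-1}\operatorname{tr}\{(\Sigma_1+\Sigma_2)^2\}] \tag{3.4}$$

or

$$n^{-1}\operatorname{tr}\{(\Sigma_1+\Sigma_2)^2\}=o(\delta'\Sigma_g\delta), \tag{3.5}$$

for $g=1$ or $2$. Its condition on the covariances is

$$\operatorname{tr}(\Sigma_a\Sigma_b\Sigma_c\Sigma_d)=o[\operatorname{tr}^2\{(\Sigma_1+\Sigma_2)^2\}]\qquad\text{for }a,b,c,d\in\{1,2\}. \tag{3.6}$$

The following is Theorem 1 of Chen and Qin (2010), with the restriction on the means removed.

THEOREM 1. *Suppose that (3.1), (3.2), (3.3) and (3.6) hold. Then for any sequence of means, and in particular under (3.4) or (3.5),*

$$\frac{T_n-\|\mu_1-\mu_2\|^2}{\sqrt{\operatorname{Var}(T_n)}}\xrightarrow{d}N(0,1). \tag{3.7}$$

Conditions (3.3) and (3.6) serve only to make $n_0$ large and one ratio small. Let $\lambda_g$ be the largest eigenvalue of $\Sigma_g$, and let

$$\rho_n=\frac{\lambda_1/n_1+\lambda_2/n_2}{\sigma_n}.$$

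The same proof gives the following statement, in which the samples may be unbalanced.

THEOREM 2. *Suppose that (3.1) and (3.2) hold, that $n_0\to\infty$ and that $\rho_n\to0$. Then (3.7) holds.*

We do not claim the added generality as a new phenomenon. Under $H_0$, Theorem 2 also follows from Theorem 1 of Wang and Xu (2022). For mixing coordinates and $p$ proportional to $n$, Yadav (2026) obtains normality without restriction on the means by the method of cumulants.

The orders of magnitude in the proof are easy to describe under the conditions of Theorem 1. Scale $T_n$ to have variance one. The terms containing a given observation then have total variance $O(n^{-1})$, and the bilinear form attached to a pair has spectral norm $o(n^{-1})$. The cost of making the term of that pair independent of the others is at most the product of these two quantities, plus a remainder $O(n^{-5/2})$. There are fewer than $n^2$ pairs, so the total cost tends to zero.

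**4. Technical details.** We use two limit theorems [Billingsley (1995), Theorems 26.3 and 27.3]. Lévy's continuity theorem says that $W_n\xrightarrow{d}W$ if and only if $Ee^{itW_n}\to Ee^{itW}$ for every real $t$. Lyapunov's theorem says that sums of independent centered variables with total variance one converge in distribution to $N(0,1)$ if the sum of the fourth moments tends to zero.

4.1. *Mean and variance of $T_n$.* List the vectors $Z_{gj}$ as $Z_1,\ldots,Z_n$, starting with the first sample. Let $G_j=\Gamma_1/n_1$ for $j\le n_1$ and $G_j=-\Gamma_2/n_2$ for $j>n_1$. Substituting (3.1) in (2.1) gives the Hoeffding (1948) decomposition

$$T_n-\|\delta\|^2=\sum_jL_j+\sum_{j<k}H_{jk},\qquad L_j=2\delta'G_jZ_j,\quad H_{jk}=Z_j'A_{jk}Z_k. \tag{4.1}$$

Here $A_{jk}=c_{jk}G_j'G_k$, where $c_{jk}=2n_g/(n_g-1)$ if $j$ and $k$ both belong to sample $g$, and $c_{jk}=2$ otherwise. In all cases $c_{jk}\le4$.

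We call the $L_j$ and $H_{jk}$ the *summands*. They are centered. They are also orthogonal: given two different summands, some $Z_l$ occurs in exactly one of them, and it occurs linearly. Adding the variances $E(L_j^2)=4\|G_j'\delta\|^2$ and $E(H_{jk}^2)=\operatorname{tr}(A_{jk}A_{jk}')$ gives (2.2).

Let $s_j^2$ be the total variance of the summands that contain $Z_j$, and let $s=\max_js_j$. A summand contains at most two of the vectors, so $\sum_js_j^2\le2\sigma_n^2$. By symmetry $s_j$ is constant within each sample. Hence

$$s_j^2\le2\sigma_n^2/n_g\qquad\text{for }j\text{ in sample }g. \tag{4.2}$$

4.2. *Asymptotic normality of $T_n$.* Put $\kappa=3+\max(\Delta,0)$. The first lemma is standard; compare Lemma 1 of Wang and Xu (2022). It is the only place where (3.2) is used.

LEMMA 1. *Every summand $\xi$ satisfies $E(\xi^4)\le\kappa^2\{E(\xi^2)\}^2$.*

PROOF. For a fixed $a\in R^m$, (3.2) gives

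$$E(a'Z_j)^4=3\|a\|^4+\Delta\sum_la_l^4\le\kappa\|a\|^4. \tag{4.3}$$

Since $\kappa\ge1$, this settles the case $\xi=L_j$. Now let $b_1',\ldots,b_m'$ be the rows of $A_{jk}$. Apply (4.3) conditionally on $Z_k$, and then the Cauchy–Schwarz inequality and (4.3) again:

$$E(H_{jk}^4)\le\kappa E\|A_{jk}Z_k\|^4=\kappa\sum_{l,q}E\{(b_l'Z_k)^2(b_q'Z_k)^2\}\le\kappa^2\Big(\sum_l\|b_l\|^2\Big)^2.$$

The last sum equals $E(H_{jk}^2)$. $\square$

LEMMA 2. *Let $H=H_{jk}$, and let $S$ be the sum of any collection of the other summands. Then for all real $t$,*

$$\big|Ee^{it(S+H)}-Ee^{itS}\,Ee^{itH}\big|\le|t|^3\big\{\|A_{jk}\|s_js_k+\kappa sE(H^2)\big\}.$$

PROOF. No summand in $S$ contains both $Z_j$ and $Z_k$. We can therefore write $S=U+V+R$, where $U$ collects the summands containing $Z_j$, $V$ those containing $Z_k$, and $R$ those containing neither. By orthogonality, $E(U^2)\le s_j^2$ and $E(V^2)\le s_k^2$.

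Write $e^{itH}=1+itH+r$, so that $|r|\le t^2H^2/2$. Since $E(H)=0$,

$$Ee^{it(S+H)}-Ee^{itS}\,Ee^{itH}=itE(He^{itS})+E\{(r-Er)e^{itS}\}. \tag{4.4}$$

Consider the first term on the right. Let $E_*$ denote integration over $Z_j$ and $Z_k$, with the other vectors held fixed. Under $E_*$, $R$ is constant, $U$ is a function of $Z_j$ alone and $V$ is a function of $Z_k$ alone. As $Z_j$ and $Z_k$ are independent and centered,

$$E_*(He^{itS})=e^{itR}\,u'A_{jk}v,\qquad u=E_*\{Z_j(e^{itU}-1)\},\quad v=E_*\{Z_k(e^{itV}-1)\}.$$

The coordinates of $Z_j$ are orthonormal random variables, so Bessel's inequality gives

$$\|u\|^2\le E_*|e^{itU}-1|^2\le t^2E_*(U^2).$$

Thus $E\|u\|^2\le t^2s_j^2$, and likewise $E\|v\|^2\le t^2s_k^2$. By the Cauchy–Schwarz inequality,

$$|E(He^{itS})|\le\|A_{jk}\|\,E(\|u\|\|v\|)\le t^2\|A_{jk}\|s_js_k.$$

In the second term of (4.4), $r-Er$ is centered and independent of $R$. We may therefore replace $e^{itS}$ by $e^{itS}-e^{itR}$, whose modulus is at most $|t||U+V|$. Also $E|r-Er|^2\le E|r|^2\le t^4E(H^4)/4$. By the Cauchy–Schwarz inequality and Lemma 1, the second term has modulus at most

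$$\tfrac12t^2\{E(H^4)\}^{1/2}\,|t|(s_j+s_k)\le|t|^3\kappa sE(H^2).\qquad\square$$

PROOF OF THEOREMS 1 AND 2. We first check that the assumptions of Theorem 1 imply those of Theorem 2. By (3.3), $n/n_0$ is bounded, so $n_0\to\infty$. All terms of (2.2) are nonnegative, and so $\sigma_n^2\ge n^{-2}\operatorname{tr}\{(\Sigma_1+\Sigma_2)^2\}$. Since $\lambda_g^4\le\operatorname{tr}(\Sigma_g^4)$, condition (3.6) gives

$$\rho_n\le\frac{n}{n_0}\cdot\frac{\lambda_1+\lambda_2}{[\operatorname{tr}\{(\Sigma_1+\Sigma_2)^2\}]^{1/2}}\to0.$$

Now assume only the conditions of Theorem 2. Remove the $H_{jk}$ from (4.1) one at a time. At each step apply Lemma 2, with $t/\sigma_n$ in place of $t$ and with $S$ the sum of the summands that remain. The factors already split off have modulus at most one, so the errors add. At the end only the $L_j$ remain, and they are independent. Hence

$$\Big|Ee^{it(T_n-\|\delta\|^2)/\sigma_n}-\prod_\xi Ee^{it\xi/\sigma_n}\Big|\le\frac{|t|^3}{\sigma_n^3}\Big(\sum_{j<k}\|A_{jk}\|s_js_k+\kappa s\sigma_n^2\Big), \tag{4.5}$$

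where $\xi$ runs over all the summands. We have $\|A_{jk}\|\le4\|G_j\|\|G_k\|$, and $\|G_j\|=\lambda_g^{1/2}/n_g$ for $j$ in sample $g$. Therefore, by (4.2),

$$\sum_{j<k}\|A_{jk}\|s_js_k\le2\Big(\sum_j\|G_j\|s_j\Big)^2\le4\sigma_n^2\Big(\sum_{g=1}^2\sqrt{\lambda_g/n_g}\Big)^2\le8\sigma_n^3\rho_n.$$

So the right side of (4.5) is at most $|t|^3(8\rho_n+\kappa\sqrt{2/n_0})$, which tends to zero.

The product in (4.5) is the characteristic function of a sum of independent copies of the variables $\xi/\sigma_n$. These are centered and have total variance one. By Lemma 1 and (4.2),

$$\sum_\xi\frac{E(\xi^4)}{\sigma_n^4}\le\frac{\kappa^2s^2}{\sigma_n^4}\sum_\xi E(\xi^2)\le\frac{2\kappa^2}{n_0}\to0.$$

By Lyapunov's theorem the product tends to $e^{-t^2/2}$. Now (4.5) and the continuity theorem give (3.7). $\square$
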